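\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\Proof}{\noindent{\sc Proof.} }
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}\medskip}

\begin{document}

\begin{center}
{\LARGE\sc Testing for normality when the sample size barely exceeds the dimension:\\
three thresholds for affine invariant tests\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
We study how many observations an affine invariant test for $d$-variate normality needs to
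detect a distribution with independent, identically distributed non-normal components, as
$d\to\infty$. There are three cases. The excess of the sample size over $d$ must be of order
$d^{1/2}$ if the fourth cumulant of the components is nonzero, of order $d^{2/3}$ if it
vanishes but the third does not, and $d^{1-o(1)}$ if both vanish. In the first two cases we
find the exact constants and asymptotically most powerful invariant tests. In the second
case the optimal statistic combines two classical measures of multivariate skewness with
Mardia's kurtosis. The proofs rest on a four moment theorem in total variation for the null
space of a random matrix. We also show how the test of Henze and Visagie can be tuned to
attain the first threshold.\\[1mm]
{\it Keywords.} Test for multivariate normality; affine invariance; high dimension;
multivariate skewness; total variation distance; local asymptotic normality\\
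{\it AMS classification:} 62H15, 62G20, 60B20.}

\section{Introduction}

Most tests for multivariate normality are defined in every dimension, but their theory lets
the sample size $n$ grow while the dimension $d$ stays fixed; see the surveys
\cite{Hen2002} and \cite{EH2020}. An example is the test of Henze and Visagie
\cite{HV2020}, which can be computed as soon as $n\ge d+1$. Those authors simulate its
power for increasing $d$ at a fixed $n$, largely against laws with independent marginals.
This leads to the question of what \emph{any} test of this kind can achieve against such
laws when $n$ is not much larger than $d$.

Let $X_1,\ldots,X_n$ be independent copies of a $d$-dimensional random vector $X$, and let
$H_0$ be the hypothesis that $X$ has a non-degenerate normal distribution. A (possibly
randomized) test is affine invariant if it does not change when the same invertible affine
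map is applied to all observations. Write $\overline X_n$ for the sample mean, $S_n$ for the
sample covariance matrix with divisor $n$, and $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$ for
the scaled residuals. The invariant statistics are the functions of the products
$Y_{n,i}^\top Y_{n,j}$, see \cite{Hen2002}. Among them are
\[
b_{1,d}=\frac1{n^2}\sum_{i,j=1}^n (Y_{n,i}^\top Y_{n,j})^3,\qquad
b_{2,d}=\frac1n\sum_{j=1}^n\|Y_{n,j}\|^4,
\]
which are skewness and kurtosis in the sense of Mardia \cite{Mar1970}, the skewness
\[
\widetilde b_{1,d}=\frac1{n^2}\sum_{i,j=1}^n Y_{n,i}^\top Y_{n,j}\,\|Y_{n,i}\|^2\|Y_{n,j}\|^2
\]
of M\'ori, Rohatgi and Sz\'ekely \cite{MRS1993}, and the statistic
\begin{equation}\label{HV}
T_{n,\gamma}=n\int_{\RR^d}\|\nabla M_n(t)-tM_n(t)\|^2\,\e^{-\gamma\|t\|^2}\,\mathrm dt
\end{equation}
of \cite{HV2020}, where $M_n(t)=n^{-1}\sum_j\exp(t^\top Y_{n,j})$.

We consider the alternatives
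\begin{equation}\label{alt}
X=A\xi+\mu,
\end{equation}
where $A$ is nonsingular, $\mu\in\RR^d$, and the components of $\xi$ are independent with a
fixed non-normal density $f$. \emph{Throughout, $f$ has mean $0$, variance $1$ and finite
moments of all orders, and it is bounded away from zero on some interval.} Neither
smoothness nor a moment generating function is required. After standardization, the gamma,
logistic, lognormal, Weibull and uniform laws and the non-normal finite mixtures of normal
laws qualify. We write $\kappa_q$ for the $q$th cumulant of $f$.

Fix $0<\alpha<\beta<1$, and put $z=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$, where $\Phi$ is the
standard normal distribution function. Let $n^*(d)$ be the smallest $n$ for which some affine
invariant level-$\alpha$ test has power at least $\beta$ against (\ref{alt}). Our main result,
Theorem \ref{thmsize}, states that, as $d\to\infty$,
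\[
n^*(d)-d=
\begin{cases}
(1+o(1))\,\big(8z^2/\kappa_4^2\big)^{1/2}\,d^{1/2}, & \kappa_4\ne0,\\[1mm]
(1+o(1))\,\big(24z^2/(5\kappa_3^4)\big)^{1/3}\,d^{2/3}, & \kappa_4=0,\ \kappa_3\neq0,\\[1mm]
d^{1-o(1)}, & \kappa_4=\kappa_3=0.
\end{cases}
\]
An asymptotically most powerful invariant test is based on $b_{2,d}$ in the first case, and on
\begin{equation}\label{defB}
B_n=2b_{1,d}+3\widetilde b_{1,d}-\frac{9d}{n-1}\,b_{2,d}
\end{equation}
in the second. In fixed dimension, tests based on skewness and kurtosis are criticized
because they miss alternatives that share the first four moments of a normal law. Our result
shows that, if $n-d\le d^{1-\varepsilon}$, \emph{every} invariant test misses these alternatives
within the model (\ref{alt}).

To our knowledge, no bounds on the power of all invariant tests have been published in this
regime. Takemura, Matsui and Kuriki \cite{TMK2006} obtain skewness and kurtosis as locally
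best invariant tests for fixed $n$ and $d$, with alternatives that approach the normal law.
The high-dimensional tests of \cite{CX2023} and \cite{BL2025} give up affine invariance. In
probabilistic terms, we shall study the null space of a matrix with independent entries. The
closest earlier result is due to Nguyen and Vu \cite{NV2018}. They treat a one-dimensional
null space and prove that $n^c$ coordinates of its unit vector are asymptotically independent
and normal, for a small $c>0$. We need the law of the whole null space, in total variation,
when its dimension is as large as $n^{1-\varepsilon}$. The comparison of matrices with four
matching moments follows Tao and Vu \cite{TV2011}, who use smooth test functions. Projecting a
block of columns on the orthogonal complement of the other columns is a device from
\cite{TV2010} and \cite{NV2018}. The new step is Proposition \ref{propspread}, which uses
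rotations of pairs of columns to handle arbitrary bounded test functions.

Section \ref{secfour} contains the four moment theorem, and Section \ref{seclan} gives the
limit of the likelihood ratio at the first two thresholds. The sample sizes are derived in
Section \ref{secsize}. Section \ref{secgamma} applies the results to $T_{n,\gamma}$. After some
conclusions in Section \ref{secconc}, four auxiliary results are proved in Section \ref{secapp}.

\section{A four moment theorem in total variation}\label{secfour}

In this section we compute the effect on an invariant test of making one component of $\xi$
normal. Put
\[
N=n-1,\qquad k=n-d-1,\qquad \Pi=\mathrm I_n-n^{-1}\one\one^\top,
\]
where $\one=(1,\ldots,1)^\top\in\RR^n$. By invariance we may take $A=\mathrm I_d$ and $\mu=0$,
so that the $(n\times d)$ data matrix has independent entries. Let $P$ be the orthogonal
projection of $\RR^n$ on the orthogonal complement of $\one$ and of the $d$ columns of this
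matrix. Almost surely $P$ has rank $k$, and
\begin{equation}\label{defP}
Y_{n,i}^\top Y_{n,j}=n(\Pi_{ij}-P_{ij}).
\end{equation}
Thus the invariant tests are the functions of $P$. Under $H_0$, the range of $P$ is uniformly
distributed over the $k$-dimensional subspaces of $\one^\perp$.

For $0\le a\le d$, let $\PP_a$ and $\BE_a$ refer to the model in which the entries of the first
$a$ columns have density $f$ and all other entries are standard normal. Then $\PP_0$ is the
hypothesis and $\PP_d$ is the alternative. A quantity is \emph{negligible} if it is $O(n^{-K})$
for each $K$. We write $V\prec y$ if $\PP(|V|>n^\eta y)$ is negligible for each $\eta>0$,
uniformly in all indices. Norms of vectors, matrices and tensors are Euclidean unless stated
otherwise, and $C$ denotes constants that do not depend on $d$.

For a symmetric matrix $V$, put $\Delta_V=\sum_{i,j}V_{ij}\partial_i\partial_j$. If $p$ is a
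polynomial on $\RR^n$, then $\widehat p=\exp(-\Delta_{\mathrm I}/2)\,p$ is the associated
Hermite polynomial. We need the polynomials
\[
p_2(t)=\frac1{24}\sum_{j=1}^n t_j^4,\qquad p_3(t)=\frac1{72}\Big(\sum_{j=1}^n t_j^3\Big)^2,
\]
indexed so that $p_l$ has degree $2l$.

\begin{thm}\label{thmcolumn}
Let $\varepsilon>0$ and $d^\varepsilon\le k\le d^{1-\varepsilon}$, and let $g$ denote column
$a+1$. Uniformly in $0\le a<d$ and in measurable $\varphi$ with $|\varphi|\le1$,
\begin{equation}\label{onecol}
\begin{split}
\BE_{a+1}\varphi(P)-\BE_a\varphi(P)={}&\kappa_4\,\BE_a[\varphi(P)\widehat p_2(g)]\\
&+\kappa_3^2\,\BE_a[\varphi(P)\widehat p_3(g)]+O(k/n^2).
\end{split}
\end{equation}
If $l\in\{2,3\}$ and $k=O(d^{1-1/l})$, then $\BE_a[\varphi(P)\widehat p_l(g)]=O(n^{-1+\eta})$
for each $\eta>0$, with the same uniformity.
\end{thm}

Summation over $a$ gives the following consequence.

\begin{cor}[Four moment theorem]\label{corfour}
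If $\kappa_3=\kappa_4=0$ and $d^\varepsilon\le k\le d^{1-\varepsilon}$, then the total variation
distance between the laws of $P$ under $H_0$ and under {\rm(\ref{alt})} is at most $Ck/d$, where
$C$ depends only on $f$ and $\varepsilon$.
\end{cor}

\noindent{\sc Proof} of Theorem \ref{thmcolumn}.
For large $d$ we can choose $k$ columns other than column $a+1$ that all have the same law.
Call them $x_1,\ldots,x_k$, call column $a+1$ now $x_0$, and put $x=(x_0,\ldots,x_k)$. We
condition on the remaining columns. Let $Q$ be the projection on the orthogonal complement of
these remaining columns and of $\one$. It has rank $m=2k+1$. Put
\[
h=\frac mn,\qquad \Theta_q=\sum_{i,j}Q_{ij}^q=\Big\|\sum_{j}(Qe_j)^{\otimes q}\Big\|^2,
\]
where $e_j$ is the $j$th unit vector. By Proposition \ref{propentries} we may assume that
$\max_jQ_{jj}\le2h$. Since $|Q_{ij}|\le\max_jQ_{jj}$ and $\sum_{i,j}Q_{ij}^2=m$, we then have
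\begin{equation}\label{theta}
\Theta_q\le m(2h)^{q-2}.
\end{equation}

Write $\varphi(P)=\Psi_0(x)$, with $\Psi_0(x)=0$ if $Qx$ does not have full column rank. Let
$\Psi(x)=\BE\Psi_0(x+n^{-10}G)$, where $G$ has independent standard normal entries. The partial
derivatives of $\Psi$ of order $q$ are $O(n^{10q})$, and
\begin{equation}\label{inv}
|\Psi|\le1,\qquad \Psi(x)=\Psi(Qx)=\Psi(xO)\quad\text{for each orthogonal matrix }O.
\end{equation}
For $0\le s\le1$, let $\BE^s$ denote expectation over $x$ when the entries of $x_0$ are
independent copies of $\sqrt s\,\xi_1+\sqrt{1-s}\,g_1$. Here $\xi_1$ has density $f$, and $g_1$
is an independent standard normal variable.

With $\partial_{jb}=\partial/\partial x_{jb}$ and a multi-index $\nu=(\nu_0,\ldots,\nu_k)$, put
\[
D_\nu=\sum_{j=1}^n\prod_{b=0}^k\partial_{jb}^{\nu_b},\qquad D_q=\sum_{j=1}^n\partial_{j0}^q .
\]
A \emph{monomial} is a product $D=D_{\nu^1}\cdots D_{\nu^v}$ whose factors have orders
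$q_i=|\nu^i|\ge3$. Its \emph{excess} is $\sum_i(q_i-2)$. Proposition \ref{propspread} states
that, uniformly in $s$,
\begin{equation}\label{key}
\BE^sD\Psi=
\begin{cases}
O(k/n^2), & \text{if the excess is at least }3,\\
O\big(k/n^2+\prod_i\Theta_{q_i}^{1/2}k^{-q_i/4}\big), & \text{if the excess is }2.
\end{cases}
\end{equation}
By Proposition \ref{propparts}\,c), if $D$ is a monomial or $D=1$, then for a suitable $q_0$
\begin{equation}\label{interp}
\frac{\mathrm d}{\mathrm ds}\BE^sD\Psi
=\sum_{q=3}^{q_0}\frac{\kappa_qs^{q/2-1}}{2(q-1)!}\,\BE^sD_qD\Psi+O(n^{-3}).
\end{equation}
We apply (\ref{interp}) with $D=D_4,D_3^2,D_3,1$, in this order, and discard all monomials of
excess at least $3$ by (\ref{key}). Up to errors $O(k/n^2)$, the functions $\BE^sD_4\Psi$ and
$\BE^sD_3^2\Psi$ are constant in $s$. Since $\Psi$ is even in $x_0$, we have $\BE^0D_3\Psi=0$.
Hence $\BE^sD_3\Psi=\kappa_3s^{3/2}\BE^0D_3^2\Psi/6+O(k/n^2)$, and
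\[
\BE^1\Psi-\BE^0\Psi=\frac{\kappa_4}{24}\BE^0D_4\Psi+\frac{\kappa_3^2}{72}\BE^0D_3^2\Psi+O(k/n^2).
\]
Gaussian integration by parts gives $\BE^0D_4\Psi/24=\BE^0[\Psi\widehat p_2(x_0)]$ and
$\BE^0D_3^2\Psi/72=\BE^0[\Psi\widehat p_3(x_0)]$.

It remains to return to $\Psi_0$. By Proposition \ref{propparts}\,d),
$\BE^s(\Psi-\Psi_0)=O(n^{-9})$. In $\BE^0[(\Psi-\Psi_0)\widehat p_l(x_0)]$ we may replace
$\widehat p_l(x_0)$ by its conditional expectation given $Qx_0$. This polynomial has $L^2$-norm
$O(n)$, and adding $n^{-10}G$ to $x$ changes it by $O(n^{-9})$ in $L^2$. Proposition
\ref{propparts}\,d) and the Cauchy--Schwarz inequality thus show that the expectation is
$O(n^{-3})$. This proves (\ref{onecol}).

Finally, Proposition \ref{propentries} gives $\Theta_q\prec nh^q+m(\sqrt m/n)^{q-2}$ on
separating diagonal and off-diagonal entries. Therefore $\Theta_4^{1/2}/k\prec1/n$ if
$k=O(d^{1/2})$, and $\Theta_3/k^{3/2}\prec1/n$ if $k=O(d^{2/3})$. The last assertion now follows
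from (\ref{key}). \bewend

\section{The limit of the likelihood ratio}\label{seclan}

Let $L_n$ be the density of the law of $P$ under $\PP_d$ with respect to its law under
$\PP_0$. By the Neyman--Pearson lemma, the most powerful invariant test rejects for large
values of $L_n$. With $B_n$ as in (\ref{defB}), put
\[
Z_n^{(2)}=\frac{\sqrt n}{\sqrt8\,k}\,(b_{2,d}-\BE_0b_{2,d}),\qquad
Z_n^{(3)}=\frac{n}{\sqrt{120}\,k^{3/2}}\,(B_n-\BE_0B_n).
\]

\begin{thm}\label{thmlan}
Let $0<\tau<\infty$, and consider one of the following cases as $d\to\infty$.
\begin{itemize}
\item[{\rm a)}] $k\sim\tau d^{1/2}$. Put $Z_n=Z_n^{(2)}$ and $\theta=\kappa_4\tau/\sqrt8$.
\item[{\rm b)}] $k\sim\tau d^{2/3}$ and $\kappa_4=0$. Put $Z_n=Z_n^{(3)}$ and
$\theta=\sqrt{5/24}\,\kappa_3^2\tau^{3/2}$.
\end{itemize}
Under $H_0$ we have $Z_n\vertk\mathrm N(0,1)$ and
\[
\log L_n=\theta Z_n-\theta^2/2+o_\PP(1).
\]
Under {\rm(\ref{alt})} we have $Z_n\vertk\mathrm N(\theta,1)$. The largest power of an affine
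invariant level-$\alpha$ test converges to $\Phi(|\theta|-\Phi^{-1}(1-\alpha))$, and a one-sided
test based on $Z_n$ attains this limit.
\end{thm}

\Proof For a polynomial $p$ and a symmetric matrix $V$, let
$\langle p\rangle_V=(\exp(\Delta_V/2)p)(0)$. If $V$ is nonnegative definite, this is the
expectation of $p$ under $\mathrm N_n(0,V)$. For every $V$,
\[
8\langle p_2\rangle_V=\sum_jV_{jj}^2,\qquad
24\langle p_3\rangle_V=2\sum_{i,j}V_{ij}^3+3\sum_{i,j}V_{ii}V_{ij}V_{jj}.
\]
Put $U=(k/N)\Pi-P$. By (\ref{defP}), $U_{ij}=Y_{n,i}^\top Y_{n,j}/n-(d/N)\Pi_{ij}$. Expanding,
and using that $\Pi-P$ is a projection of rank $d$ which annihilates $\one$, we find that up
to nonrandom summands
\begin{gather*}
n\sum_jU_{jj}^2=b_{2,d},\qquad n\sum_{i,j}U_{ij}^3=b_{1,d}-\frac{3d}Nb_{2,d},\\
n\sum_{i,j}U_{ii}U_{ij}U_{jj}=\widetilde b_{1,d}-\frac dNb_{2,d}.
\end{gather*}
Hence
\begin{equation}\label{defs}
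Z_n^{(l)}=\frac{\langle p_l\rangle_U-\BE_0\langle p_l\rangle_U}{s_l},\qquad
s_2^2=\frac{k^2}{8n^3},\quad s_3^2=\frac{5k^3}{24n^4}.
\end{equation}
In case a) we have $d\kappa_4s_2\to\theta$ and $ds_3\to0$. In case b) we have
$d\kappa_3^2s_3\to\theta$. Proposition \ref{propcond} with $Q=\Pi$ shows that
$Z_n\vertk\mathrm N(0,1)$ under $\PP_0$.

Now let $m=\lceil n^{0.99}\rceil$, $r=m-k$ and $0\le a\le d-r$. Under $\PP_a$, the columns
$a+1,\ldots,a+r$ are normal. Let $Q$ be the projection on the orthogonal complement of $\one$ and
of all other columns, and put $\mu_a=\BE_a[Z_n|Q]$. By Proposition \ref{propentries}, $Q$
satisfies the assumption of Proposition \ref{propcond} outside an event of negligible
probability. This event can be ignored, because $|Z_n|\le n^C$. Proposition \ref{propcond} holds
along every admissible sequence of projections, and hence uniformly. It shows that,
conditionally on $Q$, the variable $Z_n-\mu_a$ is asymptotically standard normal with second
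moment tending to $1$. Combined with (\ref{onecol}), it also gives
\begin{equation}\label{step}
\BE_{a+1}\varphi(P)-\BE_a\varphi(P)=\frac\theta d\,\BE_a[\varphi(P)(Z_n-\mu_a)]+o(1/d),
\end{equation}
uniformly in $a\le d-r$ and $|\varphi|\le1$.

We first identify $\mu_a$. Fix $t\in\RR$, and put $\psi_a=\BE_a\exp(\mathrm itZ_n)$ and
$\theta_a=\theta a/d$. Conditional normality yields
\[
\psi_a=\e^{-t^2/2}\,\BE_a\e^{\mathrm it\mu_a}+o(1),\qquad
\BE_a[\e^{\mathrm itZ_n}(Z_n-\mu_a)]=\mathrm it\psi_a+o(1).
\]
By (\ref{step}), $\psi_{a+1}=(1+\mathrm it\theta/d)\psi_a+o(1/d)$. Since $\psi_0\to\e^{-t^2/2}$,
we obtain $\psi_a=\exp(\mathrm it\theta_a-t^2/2)+o(1)$. Comparison with the first relation above
shows that $\mu_a-\theta_a\to0$ in $\PP_a$-probability, uniformly in $a$.

Next, fix $R>0$ and put
\[
\varphi_a=\varphi(P)\,\one\{|Z_n|\le R\}\exp(-\theta_aZ_n+\theta_a^2/2).
\]
These functions of $P$ are uniformly bounded, and
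$\varphi_{a+1}-\varphi_a=-(\theta/d)(Z_n-\theta_a)\varphi_a+O(d^{-2})$. Applying (\ref{step}) to
$\varphi_{a+1}$, we get
\[
\BE_{a+1}\varphi_{a+1}-\BE_a\varphi_a=\frac\theta d\,\BE_a[\varphi_a(\theta_a-\mu_a)]+o(1/d)=o(1/d).
\]
For the last equality, note that $|\mu_a|\le R+|Z_n-\mu_a|$ whenever $\varphi_a\neq0$, and that
this bound is uniformly integrable. We sum over $a<d-r$. By Theorem \ref{thmcolumn}, the laws of
$P$ under $\PP_{d-r}$ and $\PP_d$ have total variation distance $O(rn^{-1+\eta})=o(1)$. Also
$\varphi_d-\varphi_{d-r}=O(r/d)$. Hence $\BE_d\varphi_d-\BE_0\varphi_0\to0$ uniformly in
$\varphi$, which means that
\[
\BE_0\big[\one\{|Z_n|\le R\}\,\big|L_n\exp(-\theta Z_n+\theta^2/2)-1\big|\big]\to0 .
\]
Since $R$ is arbitrary, the expansion of $\log L_n$ follows. The remaining assertions follow
from Le Cam's first and third lemmas (\cite{vdV1998}, Chapter 6) and the Neyman--Pearson lemma.
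\bewend

\begin{rem}{\rm
The combination $2b_{1,d}+3\widetilde b_{1,d}$ in (\ref{defB}) is known from a different
context. For fixed $n$ and $d$, it is the limit under extreme smoothing of the BHEP statistic
\cite{Hen1997} and of its analogue for the moment generating function \cite{HJ2019}. The
corresponding limit of $T_{n,\gamma}$ is $2b_{1,d}+\widetilde b_{1,d}$, see Theorem 4.1 and
Remark 4.2 of \cite{HV2020}. Theorem \ref{thmlan}\,b) shows that the likelihood ratio selects
the weights $2$ and $3$.}
\end{rem}

\section{The smallest sample size}\label{secsize}

We can now prove the result announced in the introduction.

\begin{thm}\label{thmsize}
As $d\to\infty$, the following holds.
\begin{itemize}
\item[{\rm a)}] If $\kappa_4\ne0$, then $n^*(d)-d\sim(8z^2/\kappa_4^2)^{1/2}\,d^{1/2}$.
\item[{\rm b)}] If $\kappa_4=0$ and $\kappa_3\ne0$, then
$n^*(d)-d\sim(24z^2/(5\kappa_3^4))^{1/3}\,d^{2/3}$.
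\item[{\rm c)}] If $\kappa_3=\kappa_4=0$, there is a constant $C$ such that
$d^{1-\varepsilon}\le n^*(d)-d\le Cd$ for each $\varepsilon>0$ and all sufficiently large $d$.
\end{itemize}
\end{thm}

\Proof An invariant test applied to a subsample is invariant. The largest power is therefore
nondecreasing in $n$. Parts a) and b) follow from Theorem \ref{thmlan} on solving $|\theta|=z$
for $\tau$. The lower bound in c) follows from Corollary \ref{corfour}.

For the upper bound we use all projections of the data, an idea that goes back to
\cite{MA1973}. Let $K_n(u)$ be the Kolmogorov distance between the empirical distribution of
$u^\top X_1,\ldots,u^\top X_n$ and the family of univariate normal laws. The statistic
$K_n=\sup_{u\ne0}K_n(u)$ is affine invariant. Under $H_0$ it is at most the largest deviation
of the empirical measure from the law of $X$ over all half-spaces. These form a class of
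Vapnik--Chervonenkis dimension $d+1$, so $\BE_0K_n\le C\sqrt{d/n}$ (\cite{Ver2018}, Section 8.3).
Let $\delta>0$ be the Kolmogorov distance between $f$ and the normal family. The test that
rejects if $K_n>\delta/2$ has level $\alpha$ once $n/d$ exceeds a constant. Under (\ref{alt})
there is a vector $u$ with $u^\top(X-\mu)=\xi_1$, so the power tends to $1$ by the
Glivenko--Cantelli theorem. \bewend

\begin{rem}{\rm
All three cases occur among standardized normal mixtures. Let $c\neq0$ and $0<p<1$. The mixture
$p\,\mathrm N(0,1)+(1-p)\,\mathrm N(c,1)$ belongs to case b) if $p(1-p)=1/6$, and to case a)
otherwise. The mixture of $\mathrm N(-c,1)$, $\mathrm N(0,1)$ and $\mathrm N(c,1)$ with weights
$1/6$, $2/3$ and $1/6$ belongs to case c).}
\end{rem}

\section{The role of the parameter $\gamma$}\label{secgamma}

On the basis of simulations for $d\le5$, the value $\gamma=5$ is recommended in \cite{HV2020}.
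In this section we show that $\gamma$ has to grow with $d$ if the test based on (\ref{HV}) is to
attain the first threshold.

\begin{thm}\label{thmgamma}
Let $k\sim\tau d^{1/2}$ and $\theta=\kappa_4\tau/\sqrt8$. Consider the test that rejects $H_0$
if $T_{n,\gamma}$ exceeds its null $(1-\alpha)$-quantile.
\begin{itemize}
\item[{\rm a)}] If $\gamma/d^{1/4}\to\infty$ and $\gamma\le d/\log^2d$, its power against
{\rm(\ref{alt})} tends to $\Phi(\theta-\Phi^{-1}(1-\alpha))$. The test is thus asymptotically most
powerful invariant against every $f$ with $\kappa_4>0$.
\item[{\rm b)}] If $\gamma>2$ is fixed, its power tends to $\alpha$.
\end{itemize}
\end{thm}

\Proof We work under $H_0$. With $y_{ij}=\|Y_{n,i}+Y_{n,j}\|^2$, the closed form given in
\cite{HV2020} shows that $T_{n,\gamma}$ is a positive multiple of
\[
\sum_{i,j}\exp\Big(\frac{y_{ij}}{4\gamma}\Big)
\Big(Y_{n,i}^\top Y_{n,j}+\frac{d-y_{ij}}{2\gamma}+\frac{y_{ij}}{4\gamma^2}\Big).
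\]
Put $v_j=\|Y_{n,j}\|^2-d=k-nP_{jj}$. Then $\sum_jv_j=0$, and $\sum_jv_j^2$ equals
$\sqrt{8n}\,kZ_n^{(2)}$ plus a constant. By Proposition \ref{propentries}, outside an event of
negligible probability, $|v_j|\le d/4$ and $y_{ij}\le3d$ for all $i\ne j$. Dividing by a
constant, we obtain
\[
T_n^*=\sum_jH(v_j)+O\big(n^2\e^{-d/(4\gamma)}\big),\qquad H(v)=\e^{v/\gamma}(1+v/d'),
\]
where $d'=d+d/(2\gamma(1-1/\gamma)^2)$. The remainder is negligible in both cases.

a) Write $H(v)=1+H'(0)v+H''(0)(v^2+R(v))/2$. We have
$H''(v)/H''(0)=\e^{v/\gamma}(1+v/(d'+2\gamma))$, and so
$|R'(v)|\le C\gamma^{-1}v^2\e^{2|v|/\gamma}$. The manifold of $k$-dimensional subspaces of
$\one^\perp$ has Ricci curvature $N-2$, so it satisfies a Poincar\'e inequality with constant
$1/(N-2)$. On this manifold, $\sum_jR(v_j)$ has the gradient
$-2nP\,\mathrm{diag}(R'(v_j))(\Pi-P)$. Therefore
\[
\mathrm{Var}\sum_jR(v_j)\le Cn^2\,\BE_0[P_{11}R'(v_1)^2]\le Cnk^3/\gamma^2=o(nk^2).
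\]
Here we used that $v_1/\sqrt k$ has bounded exponential moments. Indeed, $nP_{11}/N$ has the
law $\mathrm{Beta}(k/2,d/2)$, so that $nP_{11}$ is a conditional expectation of a
$\chi_k^2$-variable. An increasing affine function of $T_{n,\gamma}$ thus equals
$Z_n^{(2)}+o_\PP(1)$, and Theorem \ref{thmlan} applies.

b) Realize $P$ as the projection on the column space of $\Pi G$, where $G$ is a standard
normal $(n\times k)$-matrix with rows $G_j$ and mean row $\overline G$. A standard property of the
Wishart law gives $nP_{jj}=Nw_j/(w_j+w_j')$, where $w_j=(n/N)\|G_j-\overline G\|^2$ and $w_j'$ has
the law $\chi^2_d$. Hence $nP_{jj}-\|G_j\|^2\prec1$, and
\[
\gamma\log T_n^*-k+\min_j\|G_j\|^2\prec1 .
\]
By Cram\'er's theorem on moderate deviations, the minimum has a continuous limit law on the
scale $\sqrt{k/\log n}$. The acceptance region therefore agrees, up to probability $o(1)$, with
an event $\{\min_j\|G_j\|^2>c_n\}$ for which $\PP(\|G_1\|^2\le c_n)=O(1/n)$.

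By (\ref{iid}) below, $Z_n^{(2)}=n^{-1/2}\sum_j\chi(G_j)+o_\PP(1)$, where $\chi(G_1)$ has mean
$0$, variance $1$ and bounded fourth moment. Conditionally on the above event, the $G_j$ are
still independent and identically distributed. By H\"older's inequality, $\chi(G_1)$ then has
mean $O(n^{-3/4})$ and variance $1+o(1)$. Thus $Z_n^{(2)}$ is asymptotically standard normal
given acceptance. By Theorem \ref{thmlan}, the probability of acceptance under (\ref{alt})
tends to $1-\alpha$. \bewend

\section{Conclusion}\label{secconc}

Against alternatives with independent, identically distributed components, an affine
invariant test for normality needs about $d^{1/2}$, $d^{2/3}$ or $d$ observations beyond the
dimension. The third and fourth cumulants decide which case applies. At the first two
thresholds, Mardia's kurtosis and the statistic $B_n$, respectively, carry asymptotically all
the information in the scaled residuals. The statistic $T_{n,\gamma}$ is optimal at the first
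threshold against components with positive excess kurtosis if, for instance, $\gamma=\sqrt d$.

In the third case our bounds differ by a factor $d^{o(1)}$. We expect that $n^*(d)-d$ is then of
exact order $d$, but we have not proved this. The moment assumption excludes components with a
$t$-distribution, and the lower bounds do not apply to tests that are not affine invariant.

\section{Appendix: Technical proofs}\label{secapp}

\begin{prop}\label{propentries}
Let $n^{\varepsilon/2}\le m\le N$. Let $Q$ be the projection on the orthogonal complement of
$\one$ and of $N-m$ independent columns, each having independent entries that all have density
$f$ or are all standard normal. Then $Q_{ij}-(m/N)\Pi_{ij}\prec\sqrt m/n$.
\end{prop}

\Proof Add the columns one at a time. Let $Q_l$ be the resulting projection of rank $l$, so that
$Q_N=\Pi$ and $Q_m=Q$, and let $y_l$ be the next column. For a fixed $v$ with $\Pi v\ne0$,
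\[
\|Q_{l-1}v\|^2=\|Q_lv\|^2\Big(1-\frac{\zeta_l^2}{\|Q_ly_l\|^2}\Big),\qquad
\zeta_l=\frac{y_l^\top Q_lv}{\|Q_lv\|}.
\]
For a fixed matrix $V$ and $p\ge2$, Whittle's inequality \cite{Whi1960} gives
$\BE|y_l^\top Vy_l-\mathrm{tr}\,V|^p\le C_p\|V\|^p$. Hence $\|Q_ly_l\|^2-l\prec\sqrt l$. Moreover,
given the earlier columns, $\zeta_l^2$ has mean $1$ and bounded moments of each order. Taking
logarithms, we obtain
\[
\log\frac{\|Qv\|^2}{\|\Pi v\|^2}+\sum_{l=m+1}^N\frac{\zeta_l^2}{l}\prec\sum_{l>m}l^{-3/2}\le2m^{-1/2}.
\]
Burkholder's inequality gives $\sum_{l>m}(\zeta_l^2-1)/l\prec m^{-1/2}$. Therefore
$v^\top Qv-(m/N)v^\top\Pi v\prec\|v\|^2\sqrt m/n$. Now take $v=e_i$ and $v=e_i\pm e_j$. \bewend

The next two propositions use the setting of the proof of Theorem \ref{thmcolumn}. In
particular, $Q$ is fixed with $\max_jQ_{jj}\le2h$, and $\Psi$ satisfies (\ref{inv}). All bounds are
uniform in $s$, $Q$ and $\varphi$, with constants that may depend on the order of the
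derivatives. The first proposition combines integration by parts in a smooth component of the
entries, as in \cite{BC2016}, with an orthogonality argument for symmetric statistics, as in
\cite{DKS2001}.

\begin{prop}\label{propparts}
\begin{itemize}
\item[{\rm a)}] Fix column indices $b_1,\ldots,b_q$, and let $\ell$ be the number of distinct
nonzero values among them. If
$D=\sum_{j_1,\ldots,j_q}T_{j_1\ldots j_q}\partial_{j_1b_1}\cdots\partial_{j_qb_q}$, then
$|\BE^sD\Psi|\le Ck^{-\ell/2}\|Q^{\otimes q}T\|$ up to a negligible term.
\item[{\rm b)}] Without the factor $k^{-\ell/2}$, this bound also holds if one entry of $x$ is
fixed at an arbitrary value.
\item[{\rm c)}] Let $D$ be a monomial or $D=1$. If $q_0$ is a sufficiently large constant, then
{\rm(\ref{interp})} holds, and for all $b,c$,
\begin{equation}\label{cum}
\sum_j\BE^s[x_{jb}\partial_{jc}D\Psi]
=\sum_{q=2}^{q_0}\frac{\kappa_{q,b}}{(q-1)!}\,\BE^sD_{(q-1)e_b+e_c}D\Psi+O(n^{-3}),
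\end{equation}
where $\kappa_{q,b}$ is the $q$th cumulant of the entries of $x_b$.
\item[{\rm d)}] The laws of $Qx$ and $Q(x+n^{-10}G)$ have total variation distance $O(n^{-9})$.
\end{itemize}
\end{prop}

\Proof Let $\rho$ be the density proportional to $\exp(-1/(w^2-t^2))$ on $(-w,w)$. If $\zeta$ has
density $\rho$, then each $\rho^{(i)}(\zeta)/\rho(\zeta)$ with $i\ge1$ is centred and square
integrable. For small $w$ and $p_0>0$, both $f$ and the standard normal density dominate a
translate of $p_0\rho$. We may therefore write
\[
x_{jb}=c_b\,\delta_{jb}\,\zeta_{jb}+\zeta'_{jb},
\]
where $2^{-1/2}\le c_b\le1$, the variable $\delta_{jb}\in\{0,1\}$ has mean $p_0$, and $\zeta_{jb}$
has density $\rho$ and is independent of $(\delta_{jb},\zeta_{jb}')$. Different entries use
independent triples. For $b=0$ we split whichever of the two summands has the larger weight.

Put $E_b=\mathrm{diag}(\delta_{1b},\ldots,\delta_{nb})$, and call column $b$ \emph{good} if
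$QE_bQ\ge(p_0/2)Q$. The matrix $QE_bQ$ is a sum of independent nonnegative definite matrices of
norm at most $2h$, and it has mean $p_0Q$. By the matrix Chernoff inequality (\cite{Tro2012},
Theorem 1.1), a column fails to be good with probability at most $m\exp(-p_0/(16h))$, which is
negligible. The derivatives of $\Psi$ are polynomially bounded, so this event contributes a
negligible term. For a good column put $R_b=E_bQ(QE_bQ)^+$, where $+$ denotes the
Moore--Penrose inverse. Then $QR_b=Q$, $R_b=R_bQ$, and $R_b$ has operator norm at most
$(2/p_0)^{1/2}$.

a) Since $\Psi(x)=\Psi(Qx)$, we may replace $T$ by
$T'=(R_{b_1}\otimes\cdots\otimes R_{b_q})T$ on the event that $b_1,\ldots,b_q$ are good. We have
$\|T'\|\le C\|Q^{\otimes q}T\|$, and the new operator differentiates only entries with
$\delta_{jb}=1$. Integration by parts in the $\zeta_{jb}$ shows that $\BE^sD\Psi$ equals
$\BE^s[\Psi H]$ up to a negligible term. Here $H$ is the indicator of the above event times a
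linear combination of products $\prod\rho^{(i_{jb})}(\zeta_{jb})/\rho(\zeta_{jb})$, whose
coefficients are the entries of $T'$ times a bounded factor.

Given the $\delta_{jb}$, products over different sets of pairs $(j,b)$ are orthogonal, and each
set belongs to a bounded number of entries of $T'$. Thus
$\BE^sH^2\le C\|Q^{\otimes q}T\|^2$. Moreover, $H$ depends only on the columns $b_1,\ldots,b_q$, and
it integrates to zero in each of them. By relabelling the columns $1,\ldots,k$, we obtain one
copy of $H$ for each of the $\binom k\ell$ subsets of size $\ell$. These copies are orthogonal. They
all have the same inner product with $\Psi$, because $\Psi$ is symmetric in the identically
distributed columns $x_1,\ldots,x_k$. Bessel's inequality gives
$\binom k\ell(\BE^s[\Psi H])^2\le\BE^sH^2$.

b) Put $\delta_{jb}=0$ for the fixed entry. This lowers the eigenvalues of $QE_bQ$ by at most
$2h=o(1)$. Argue as in a), and use $|\Psi|\le1$ instead of Bessel's inequality.

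c) For a centred variable $y$ with cumulants $\kappa_q(y)$ and a smooth $u$ with bounded
derivatives, the cumulant formula (\cite{LP2009}, Proposition 3.1) reads
\[
\Big|\BE[yu(y)]-\sum_{q=2}^{q_0}\frac{\kappa_q(y)}{(q-1)!}\BE u^{(q-1)}(y)\Big|
\le C\,\BE|y|^{q_0+1}\sup|u^{(q_0)}|.
\]
Take $y=x_{jb}$ and $u(t)=\BE^s[\partial_{jc}D\Psi\,|\,x_{jb}=t]$. If $D$ has $v$ factors, then b)
gives $\sup|u^{(q_0)}|\le Cn^{v/2}h^{q_0/2}$, since $\|Qe_j\|^2\le2h$ and $\Theta_q\le n$. This is
$O(n^{-4})$ for large $q_0$, and (\ref{cum}) follows by summation over $j$.

For (\ref{interp}), write $x_{j0}=\sqrt s\,\xi_j+\sqrt{1-s}\,g_j$. The derivative equals
$\frac12\sum_j\BE^s[(s^{-1/2}\xi_j-(1-s)^{-1/2}g_j)\partial_{j0}D\Psi]$. Apply the cumulant formula
to $\xi_j$ and Gaussian integration by parts to $g_j$. The terms with $q=2$ cancel, and the
remainder is bounded as before.

d) If all columns are good, then $Q(x_b+n^{-10}G_b)=Q(x_b+n^{-10}R_bG_b)$, where $G_b$ is the
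column of $G$ with index $b$. Given $G$ and all $\delta_{jb}$ and $\zeta'_{jb}$, the perturbation is
thus a shift of the vector $(\zeta_{jb})$ of length at most $Cn^{-10}\|G\|$. Since $\rho$ has finite
Fisher information, the total variation distance is at most a constant times this length.
\bewend

\begin{prop}\label{propspread}
Each monomial $D$ of excess at least $2$ satisfies {\rm(\ref{key})}.
\end{prop}

\Proof The \emph{degree} of $D=D_{\nu^1}\cdots D_{\nu^v}$ in column $b$ is $\sum_i\nu^i_b$. Let
$\ell(D)$ be the number of columns $b\ge1$ in which $D$ has positive degree, and put
\[
w(D)=k^{-\ell(D)/2}\prod_{i=1}^v\Theta_{q_i}^{1/2}.
\]
By Proposition \ref{propparts}\,a), $|\BE^sD\Psi|\le Cw(D)$ up to a negligible term. We improve
this bound by spreading the derivatives over more columns. Call $D$ \emph{terminal} if its
degree is $0$ in column $0$, and $0$ or $2$ in every other column.

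Suppose that $D$ is not terminal. Choose a column $b$ that violates this condition, and let
$p\geq1$ be the degree of $D$ in it. Choose a column $c\ge1$ in which $D$ has degree $0$. Let
$D^\phi$ arise from $D$ on replacing each $\partial_{jb}$ by
$\cos\phi\,\partial_{jb}+\sin\phi\,\partial_{jc}$. Put
$\mathcal L=\sum_j(x_{jb}\partial_{jc}-x_{jc}\partial_{jb})$. Then $\mathcal L\Psi=0$ by (\ref{inv}),
and the product rule gives $D^\phi\mathcal L-\mathcal LD^\phi=\mathrm dD^\phi/\mathrm d\phi$. Hence
\[
\frac{\mathrm d}{\mathrm d\phi}\BE^sD^\phi\Psi=-\BE^s\mathcal LD^\phi\Psi .
\]
The operator $D^\phi$ is a linear combination of monomials, so (\ref{cum}) applies to the
right-hand side. The terms with $q=2$ cancel, because all entries have variance $1$. Each
remaining monomial $D'$ has the orders $q_1,\ldots,q_v$ and one further factor of order $q\ge3$.
This factor involves both $b$ and $c$, so that $\ell(D')=\ell(D)+1$. Call such a monomial an
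\emph{extension} of $D$. On integrating, we see that $\BE^sD\Psi-\BE^sD^\phi\Psi$ is $O(n^{-3})$ plus
a linear combination of finitely many $\BE^sD'\Psi$ with extensions $D'$ and bounded coefficients.

If $b=0$, take $\phi=\pi/2$. Then $D^\phi$ is a monomial with the same orders as $D$, and
$\ell(D^\phi)=\ell(D)+1$. If $b\ge1$, take $\phi=\pi/4$. Then
\[
D^\phi=2^{-p/2}(D+D^{\pi/2})+D'',
\]
where $D''$ is a combination of monomials that have the same orders as $D$ and involve both $b$
and $c$. By symmetry, $\BE^sD^{\pi/2}\Psi=\BE^sD\Psi$. Since $p\ne2$, we have $1-2^{1-p/2}\ne0$, and
we can solve for $\BE^sD\Psi$.

In both cases, $\BE^sD\Psi$ is $O(n^{-3})$ plus a finite linear combination, with bounded
coefficients, of terms $\BE^sD'\Psi$ with $\ell(D')=\ell(D)+1$. Each $D'$ either has the same orders
as $D$ or is an extension. By (\ref{theta}) and $m\le3k$,
\[
w(D')\le C\max(k^{-1/2},h^{1/2})\,w(D)\le Cn^{-\varepsilon/2}w(D).
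\]
Repeat this step for all monomials that are not terminal. Since initially $w(D)\le n^{v/2}$, after
a bounded number of rounds each non-terminal monomial $D'$ has $w(D')=O(n^{-3})$. Only boundedly
many monomials and columns occur, so an unused column $c$ is always available.

A terminal monomial $D'$ with orders $q_i'$ has $2\ell(D')=\sum_iq_i'$. Its excess $e$ is therefore
even, and (\ref{theta}) gives
\[
w(D')=\prod_i\Theta_{q_i'}^{1/2}k^{-q_i'/4}\le C(h^2/k)^{e/4}\le C(k/n^2)^{e/4}.
\]
The excess never decreases in the above steps, and it increases at each extension. If $D$ has
excess at least $3$, all terminal monomials thus have $e\ge4$. If $D$ has excess $2$, each of them
has $e\ge4$ or the same orders as $D$. This proves (\ref{key}). \bewend

\begin{prop}\label{propcond}
Let $l\in\{2,3\}$, $k\to\infty$ and $k=O(n^{1-1/l})$. Let $Q$ be a nonrandom projection of rank
$m\ge n^{0.99}$ with $Q\one=0$ and $\max_{i,j}|Q_{ij}-(m/N)\Pi_{ij}|\le n^{-0.49}$. Let
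$g_1,\ldots,g_r$ be independent standard normal vectors in $\RR^n$, where $r=m-k$, and let $P$
project on the orthogonal complement of $Qg_1,\ldots,Qg_r$ in the range of $Q$. Then there is a
centred function $W$ of $P$ with $\BE W^2\to1$ and $W\vertk\mathrm N(0,1)$ such that, in $L^2$,
\[
\BE[\widehat p_l(g_1)|P]=s_lW+o(1/n),\qquad
\langle p_l\rangle_U-\BE\langle p_l\rangle_U=s_lW+o(1/n).
\]
Here $U=(k/N)\Pi-P$, and $s_l$ is given in {\rm(\ref{defs})}.
\end{prop}

\Proof Let $F$ be the range of $Q$. Put $\Delta=\Delta_Q$, $h=m/n$, $\sigma=\sqrt k/m$ and
$c_j(m)=m(m+2)\cdots(m+2j-2)$, which is the $j$th moment of $\chi_m^2$. For a homogeneous
polynomial $q$ of degree $i$, let $\mathbf q$ be the symmetric coefficient tensor of its
restriction to $F$, and put $\|q\|^2=i!\,\|\mathbf q\|^2$. We have
$\BE[\widehat q(g_1)|Qg_1]=(\e^{-\Delta/2}q)(Qg_1)$, and this variable has second moment $\|q\|^2$.

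On $F$, each $q$ is a sum of terms $\|t\|^{2i}u$ with $u$ harmonic, see \cite{ABR2001}, Chapter 5.
The term with $i=0$ is the \emph{harmonic part} of $q$. For the above norm, $\Delta$ is adjoint to
multiplication by $\|t\|^2$, so taking the harmonic part is an orthogonal projection. If $u$ is
harmonic of degree $2j$ and $M=m+4j$, then
\begin{equation}\label{lap}
\Delta(\|t\|^{2i}u)=2i(M+2i-2)\|t\|^{2i-2}u .
\end{equation}
It follows that the coefficient $u$ of $\|t\|^{2i}$ in $q$ satisfies $\|u\|\le m^{-i}\|\Delta^iq\|$.
It also follows that $q$ differs from its harmonic part by at most $\|\Delta q\|/\sqrt m$ in norm.

\medskip\noindent\emph{Step 1: Harmonic polynomials.}
Let $u$ be harmonic of degree $2j\ge2$. Then $\BE\langle u\rangle_P=0$, and
$\langle u\rangle_{cQ-P}=(-1)^j\langle u\rangle_P$ for each real $c$. Given $P$, choose unit vectors
$v,v'$ independently and uniformly in the ranges of $P$ and $Q-P$. Then
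\[
\langle u\rangle_P^2=(-1)^j\langle u\rangle_P\langle u\rangle_{Q-P}=(-1)^jc_j(k)c_j(r)\,\BE[u(v)u(v')|P].
\]
Unconditionally, $(v,v')$ is a uniform orthonormal pair in $F$. Hence
\[
c_j(m-1)\BE[u(v')|v]=\langle u\rangle_{Q-vv^\top}=(-1)^j(2j-1)!!\,u(v),
\]
and $\BE u(v)^2=\|u\|^2/c_{2j}(m)$. Since $k/m\to0$, we obtain
\begin{equation}\label{var}
\BE\langle u\rangle_P^2=(2j-1)!!\,\frac{c_j(k)c_j(r)}{c_j(m-1)c_{2j}(m)}\|u\|^2
\sim(2j-1)!!\,\sigma^{2j}\|u\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: General polynomials.}
Put $U_1=(k/m)Q-P$. The norm $\|Qg_1\|$ is independent of $P$ and of the direction of $Qg_1$. Given
$P$, this direction is uniform in the range of $Q-P$. For $u$ as in Step 1, therefore,
\begin{gather*}
\BE[\|Qg_1\|^{2i}u(Qg_1)|P]=(-1)^j\frac{c_{i+j}(m)}{c_j(r)}\langle u\rangle_P,\\
\langle\|t\|^{2i}u\rangle_P=\frac{c_{i+j}(k)}{c_j(k)}\langle u\rangle_P .
\end{gather*}
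By (\ref{lap}), the operator $\e^{-c\Delta/2}$ maps $\|t\|^2u$ and $\|t\|^4u$ to
\[
(\|t\|^2-cM)u\qquad\text{and}\qquad(\|t\|^4-2c(M+2)\|t\|^2+c^2M(M+2))u .
\]
Let $q=\|t\|^{2i}u$. With $c=1$, we find that $\BE[\widehat q(g_1)|P]$ equals
$(-1)^j\langle u\rangle_P\,c_j(m)/c_j(r)$ times $1$, $-2j$ or $4j(j+1)$, for $i=0,1,2$. With $c=k/m$,
we find that $\langle q\rangle_{U_1}=(-1)^{i+j}\langle\e^{-c\Delta/2}q\rangle_P$ equals
$\langle u\rangle_P$ times $(-1)^j$, $O(1)$ or $O(k)$, for $i=0,1,2$. For a pure power
$q=\|t\|^{2i}$ with $i\ge1$, the first quantity vanishes and the second is nonrandom.

Now let $q$ be homogeneous of degree $2j\in\{2,4,6\}$, with harmonic part $u$. By (\ref{var}) and
the bounds stated after (\ref{lap}), each of $\BE[\widehat q(g_1)|P]$ and
$\langle q\rangle_{U_1}-\BE\langle q\rangle_{U_1}$ has the form
\begin{equation}\label{gen}
(-1)^j(1+o(1))\langle u\rangle_P+R_j .
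\end{equation}
Here $R_1=0$, while $R_2$ and $R_3$ have $L^2$-norms
\[
O(\sigma\|\Delta q\|/m)\qquad\text{and}\qquad O(\sigma^2\|\Delta q\|/m+\sigma^3\|\Delta^2q\|).
\]

\medskip\noindent\emph{Step 3: The error terms.}
Put $U_0=U-U_1=-(k/m)(Q-(m/N)\Pi)$ and $\lambda=k/m$. The matrix $U_0$ is nonrandom and
annihilates $\one$. Its operator norm is at most $\lambda$, and its entries are at most
$\lambda n^{-0.49}$ in modulus. We have
$\langle p_l\rangle_U=\langle\exp(\Delta_{U_0}/2)p_l\rangle_{U_1}$, and we apply (\ref{gen}) to each
nonconstant homogeneous part.

For $l=2$ we have $\sigma=O(n^{-0.74})$ and $\lambda=O(n^{-0.49})$. Since
$\Delta_Vp_2=\sum_jV_{jj}t_j^2/2$, we get $\|\Delta p_2\|=O(\sqrt n)$ and
$\|\Delta_{U_0}p_2\|=O(\lambda n^{0.01})$. The errors are thus
$O(\sigma\sqrt n/m+\sigma\lambda n^{0.01})=o(1/n)$.

For $l=3$ we have $\sigma=O(n^{-0.65})$ and $\lambda=O(n^{-0.32})$. For a symmetric matrix $S$ and a
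vector $y$, put $q_{S,y}(t)=\sum_{i,j}S_{ij}t_i^2t_j^2+y^\top t\sum_jt_j^3$. If $V$ has the diagonal
$v$, then $72\Delta_Vp_3=q_{18V,12v}$ and
\[
\Delta_Vq_{S,y}=\sum_j(4Sv+6Vy)_j\,t_j^2+8\sum_{i,j}S_{ij}V_{ij}t_it_j+6(v^\top t)(y^\top t).
\]
If $V=Q$, $t\in F$ and $S\one=0$, then $v$ may be replaced in both formulas by $v-h\one$, which has
norm at most $n^{0.01}$. Also $\|q_{S,y}\|\le C(\|S\|+\sqrt n\|y\|)$. Consequently,
\begin{gather*}
\|\Delta p_3\|+\|\Delta^2p_3\|=O(n^{0.51}),\qquad \|\Delta_{U_0}^2p_3\|=O(\lambda^2n^{0.02}),\\
\|\Delta_{U_0}p_3\|+\|\Delta\Delta_{U_0}p_3\|=O(\lambda n^{0.51}).
\end{gather*}
Since $1/m\le\sigma$, the errors are
$O(\sigma^3n^{0.51}+\sigma^2\lambda n^{0.51}+\sigma\lambda^2n^{0.02})=o(1/n)$.

\medskip\noindent\emph{Step 4: The variance.}
Let $u$ be the harmonic part of $p_l$, and put $W=(-1)^l\langle u\rangle_P/s_l$. By Step 3,
$\|p_l-u\|=O(n^{0.02})$. The assumption on $Q$ gives $\Theta_q=\sum_{i,j}Q_{ij}^q\sim nh^q$ for
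$q=3,4$, because the off-diagonal entries contribute $O(n^{0.51})$. We have
$\|p_2\|^2=\Theta_4/24$.

Put $\mathbf T_q=\sum_j(Qe_j)^{\otimes q}$. If the indices of $\mathbf T_q$ are split into two
nonempty groups, the resulting matrix has operator norm at most $1$. Hence
$72^2\|p_3\|^2=72\,\Theta_3^2+O(\Theta_3)$, where the main term comes from the $72$ permutations
that preserve or interchange the two factors of $\mathbf T_3\otimes\mathbf T_3$. In both cases
$\|p_l-u\|=o(\|p_l\|)$, and (\ref{var}) gives
\[
\BE\langle u\rangle_P^2\sim3\sigma^4nh^4/24=s_2^2\qquad\text{or}\qquad
\BE\langle u\rangle_P^2\sim15\sigma^6n^2h^6/72=s_3^2,
\]
respectively. Thus $\BE W^2\to1$. Since $s_l=O(1/n)$, both expansions follow from Steps 2 and 3.

\medskip\noindent\emph{Step 5: Asymptotic normality.}
Realize $P$ as the projection on the column space of $QG$, where $G$ is a standard normal
$(n\times k)$-matrix. Let $y$ be an independent standard normal vector in $\RR^k$, and put
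$W'=\BE[u(QGy)|G]$. This is a harmonic homogeneous polynomial in $G$. It therefore belongs to the
Wiener chaos of order $2l$, with the symmetric kernel $\mathbf u\otimes\mathbf J$, where
$\mathbf J=\BE y^{\otimes2l}$. We have
\[
\BE W'^2=(2l-1)!!\,c_l(k)\|u\|^2,\qquad \BE[W'|P]=c_l(m)\langle u\rangle_P .
\]
By (\ref{var}), $W'$ and $\BE[W'|P]$ have asymptotically equal second moments. Hence
$W-(-1)^lW'/(\BE W'^2)^{1/2}\to0$ in $L^2$.

By Theorem 1 of \cite{NP2005}, a standardized sequence in a fixed chaos is asymptotically standard
normal if all nontrivial contractions of its kernels tend to $0$. It thus suffices that, for each
split of the indices into groups of sizes $i$ and $2l-i$ with $0<i<2l$, the operator norm of the
kernel is of smaller order than its Euclidean norm. Both norms are multiplicative under the
product $\mathbf u\otimes\mathbf J$, so we need this property for only one of the two factors. By
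Step 4 we may replace $\mathbf u$ by $\mathbf p_l$.

For $l=2$, the operator norm of $\mathbf p_2$ is at most $1$. For $l=3$ and $i\ne3$, every permuted
copy of $\mathbf T_3\otimes\mathbf T_3$ has a factor that is split, so the operator norm of
$\mathbf p_3$ is $O(\Theta_3^{1/2})$. For $l=i=3$, the tensor $\mathbf J$ is a sum over $15$ pairings,
each of which has a pair that crosses the split. Its operator norm is thus at most $15k$,
whereas $\|\mathbf J\|\ge k^{3/2}$. This proves $W\vertk\mathrm N(0,1)$. \bewend

We finally record the consequence of Step 5 that was used in Section \ref{secgamma}. Let $l=2$,
$Q=\Pi$ and $k\sim\tau d^{1/2}$. Since $\Theta_4\sim n$, the tensor $\mathbf u$ equals
$\sum_je_j^{\otimes4}/24$ up to a relative error $o(1)$. Hence, with $G_j$ the rows of $G$,
\begin{equation}\label{iid}
\begin{split}
Z_n^{(2)}&=\frac1{\sqrt n}\sum_{j=1}^n\chi(G_j)+o_\PP(1),\\
\chi(y)&=\frac{\|y\|^4-2(k+2)\|y\|^2+k(k+2)}{\sqrt{8k(k+2)}} .
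\end{split}
\end{equation}
As a standardized polynomial of degree $4$ in normal variables, $\chi(G_1)$ has a bounded fourth
moment.

\end{document}
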